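\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Estimation of Finite-Range Covariance Operators\\ in High Physical Dimension}
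\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the error in estimating a finite-range covariance operator depends on the dimension $d$ of the physical domain. We consider $N$ copies of a Gaussian process on $[0,1]^d$ whose variance is at most one and whose covariance vanishes beyond Euclidean distance $\delta\le 1/4$. The minimax risk in operator norm is of order $\theta\min\{1,\sqrt{\log(1/\theta)/N}\}$, with constants independent of $d$, where $\theta$ is the volume of a ball of radius $\delta/2$. For $N\ge\log(1/\theta)$ the rate is attained by an explicit taper whose Fourier transform vanishes at low frequencies. We complement this with two exponential lower bounds. First, for $\delta\le 1/(8d)$, every deterministic taper with values in $[0,1]$ needs exponentially many samples to reach a small constant relative error. We also show that the exponential prefactor in the variance bound of Al-Ghattas, Chen, Sanz-Alonso and Waniorek cannot be made polynomial, contrary to their expectation. Second, the Euclidean geometry is essential. If the range is measured in the maximum norm, $\delta\le 1/(2d)$ and $N\ge 4^d$, then every estimator pays a factor exponential in $d$.
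\end{abstract}

\section{Introduction}\label{sec:intro}

Decay of correlations is among the most useful structural assumptions in covariance estimation. It is usually exploited by tapering, that is, by multiplying the sample covariance by a function that equals one near the diagonal \cite{bickel,czz,furrer}. A simple rule summarizes the theory: the number of samples needed is proportional to the volume of the retained band, measured in correlation cells, plus a logarithmic term.

Al-Ghattas, Chen, Sanz-Alonso and Waniorek \cite{acsw} established this rule for covariance operators of Gaussian processes on $D=[0,1]^d$, with matching upper and lower bounds for each fixed $d$. Their upper bound carries a prefactor exponential in $d$. In a remark in their Appendix A.1, they attribute it to the proof and expect that a finer analysis would make it polynomial. There is a geometric reason for doubt. Mutually uncorrelated cells of a process of range $\delta$ can be balls of radius $\delta/2$, whereas the band around a point is a ball of radius $\delta$. Even at the shortest range compatible with such cells, the band has the volume of $2^d$ of them.

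We settle the dependence on $d$ for covariances of finite range. The exponential loss is real for the estimator of \cite{acsw}, and for every deterministic taper with values in $[0,1]$. It is not, however, a feature of the statistical problem. A signed, oscillating taper removes it entirely, and the minimax risk is governed by the ball of half the radius. When the band is a cube, an exponential loss is unavoidable for every estimator.

\subsection{Related work}

\subsubsection{Covariance matrix estimation: Banded assumption}
Banding was analyzed in \cite{bickel}, and the minimax rate in operator norm was found in \cite{czz}. The recent paper \cite{sun} treats data on $d$-dimensional lattices, for fixed $d$, using localization functions with values in $[0,1]$. The Gaspari--Cohn function \cite{gc} used in data assimilation also takes values in $[0,1]$.

\subsubsection{Covariance operator estimation: Banded assumption}
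Let $\CC$ be a covariance operator with kernel $k$, and let $r(\CC)=\Tr(\CC)/\|\CC\|$ be its effective dimension. The sample covariance needs $N\gtrsim r(\CC)$ observations \cite{kl}. The work \cite{acsw} assumes that $\sup_xk(x,x)\lesssim\Tr(\CC)$, and that each row of $k$ has $L^1$ mass of order at most $\nu_m\|\CC\|$ beyond distance $m\,r(\CC)^{-1/d}$. It studies the estimator $\hC_\kappa$ with taper
\begin{equation}\label{eq:producttaper}
f_\kappa(x,y)=\prod_{i=1}^d\min\Bigl\{1,\bigl(2-|x_i-y_i|/\kappa\bigr)_+\Bigr\}.
\end{equation}
For $N$ at least as large as the two numerators below, its variance bound reads
\begin{equation}\label{eq:acsw}
\frac{\E\|\hC_\kappa-\E\hC_\kappa\|}{\|\CC\|}\le c(d)\biggl(\sqrt{\frac{\kappa^d\,r(\CC)}{N}}+\sqrt{\frac{\log(\kappa^{-d})}{N}}\biggr).
\end{equation}
The remark mentioned above concerns $c(d)$. For polynomial tails $\nu_m=m^{-\alpha}$, a factor $A^d$ multiplying $\kappa^d$ can be offset by shrinking $\kappa$, which changes the rate $N^{-\alpha/(2\alpha+d)}$ by at most $A^\alpha$. This trade is unavailable when the range is finite, and we therefore focus on that case.

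\subsubsection{Masked covariance estimation}
General tapers, or masks, were studied for matrices in \cite{lv,cgt}. The leading term in those bounds involves the largest Euclidean norm of a row of the mask. In our setting this is the $L^2$ norm of the taper, whose square is at least the volume of the band if the taper is unbiased. These bounds therefore also lose a factor $2^{d/2}$.

\subsubsection{Other related topics}
A continuous positive definite function with value one at the origin and support in a ball of radius $\delta$ has integral at most the volume of the ball of radius $\delta/2$. This is the solution of Tur\'an's problem for the ball \cite{siegel,gorbachev}. The analogous problem without positivity defines the $L^1$ Nikolskii constant \cite{dgt}, and our taper is a nearly optimal solution of its dual. The idea of completing a pattern of ones to an operator of small norm goes back to Lov\'asz \cite{lovasz}. Our bound on Wick pairings follows Buchholz's approach to the noncommutative Khintchine inequality \cite{buchholz}.

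\subsection{Main contributions and outline}
\begin{itemize}
\item Section \ref{sec:main} treats Euclidean range $\delta\le1/4$. Theorems \ref{thm:upper} and \ref{thm:minimax} give the minimax risk up to absolute constants, simultaneously in $d$, $\delta$ and $N$. Corollary \ref{cor:relative} passes to the relative error used in \cite{acsw}, and determines the sample complexity up to a polynomial.
\item Section \ref{sec:exponential} contains the exponential lower bounds. Theorem \ref{thm:tapers} applies to all deterministic tapers with values in $[0,1]$, for $\delta\le1/(8d)$. Proposition \ref{prop:prefactor} shows that $c(d)\gtrsim2^{d/2}$ in \eqref{eq:acsw}. Theorem \ref{thm:cube} applies to all estimators when the band is a cube, for $\delta\le 1/(2d)$ and $N\ge4^d$.
\item Section \ref{sec:conclusions} lists open questions. The longer proofs are in the appendices.
\end{itemize}

\subsection{Notions of dimension}
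\begin{itemize}
\item \emph{Physical dimension:} This is the dimension $d$ of $D$. We do not treat it as a constant. Our improvement over \cite{acsw} concerns the dependence on $d$, and not the rate in $N$.
\item \emph{Effective dimension:} This is $r(\CC)$. When the variance is roughly constant over $D$, its reciprocal can be read as the volume of one correlation cell.
\end{itemize}

\subsection{Notation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide \emph{absolute} constants, independent of $d$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_{S_1}$ for the trace norm. The Euclidean ball with center $x$ and radius $t$ is $B(x,t)$, and $\omega_d=\Vol(B(0,1))$. The Fourier transform is $\widetilde f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. For a range $\delta$ we set
\[
\theta:=\Vol\bigl(B(0,\delta/2)\bigr),\qquad L:=\log(1/\theta).
\]
Since $\omega_d\le(2\pi e/d)^{d/2}$, for $\delta\le 1/4$ we have
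\begin{equation}\label{eq:L}
L\ge1,\qquad d\log d\le 2L .
\end{equation}

\section{Estimating finite-range covariance operators}\label{sec:main}

\subsection{Upper bound}
We write a centered measurable Gaussian process as $u(x)=\sum_a g_a\varphi_a(x)$, where the $g_a$ are independent standard normal variables and $\varphi:D\to\ell^2$ is measurable. Its kernel is $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$, and $\CC$ is the associated integral operator on $L^2(D)$. No continuity is required.

\begin{assumption}\label{ass:main}
We observe $N$ independent copies $u_1,\dots,u_N$ of $u$. For a known $\delta\in(0,1/4]$:
\begin{enumerate}
\item[(i)] $k(x,x)\le1$ for all $x\in D$.
\item[(ii)] $k(x,y)=0$ whenever $\|x-y\|>\delta$.
\end{enumerate}
\end{assumption}

Let $\hat k(x,y)=N^{-1}\sum_nu_n(x)u_n(y)$. For a bounded measurable function $f$ on $D\times D$, we denote by $f\circ\hC$ and $f\circ\CC$ the integral operators with kernels $f\hat k$ and $fk$.

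\begin{definition}\label{def:taper}
For $t\ge d$ and $\xi\in\R^d$, set
\[
\Phi(t):=\sqrt{t^2-d^2}-d\arccos\frac dt,\qquad
a_d:=\frac{2}{\pi d\,\omega_d}\Bigl(\frac{\pi e}{d}\Bigr)^d,\qquad
M(\xi):=a_d\sin\Phi(\|\xi\|)\,\one\{\|\xi\|\ge d\}.
\]
Let $R:=(1+1/d)\delta$, and let $b$ be the uniform probability density on $B(0,\delta/(2d))$. The \emph{high-pass taper} is the real radial function
\[
h(z):=\frac1{(2\pi)^d}\int_{\R^d}R^dM(R\xi)\,\widetilde b(\xi)^2\,e^{i\xi\cdot z}\,d\xi .
\]
The estimator $\hC_h$ is the integral operator with kernel $h(x-y)\hat k(x,y)$.
\end{definition}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass:main}, for all $d\ge1$ and $N\ge1$, the estimator $\hC_h$ is unbiased and
\[
\E\|\hC_h-\CC\|\lesssim\theta\biggl(\sqrt{\frac LN}\vee\frac LN\biggr).
\]
Moreover, $\|\CC\|\le8\theta$.
\end{theorem}

The proof, given in Appendix \ref{app:upper}, has two ingredients. The first shows that the error of a taper is controlled by its \emph{operator norm}, however large its $L^2$ norm may be.

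\begin{proposition}\label{prop:moment}
Suppose that $k(x,x)\le 1$ on $D$. Let $H$ be a bounded symmetric kernel on $D\times D$ whose integral operator, also denoted by $H$, is trace-class. Then, for every even integer $m\ge2$,
\[
\E\,\Tr\bigl[(H\circ\hC-H\circ\CC)^m\bigr]\le\|H\|_{S_1}\|H\|^{m-1}\;\E\bigl(\chi^2_N/N-1\bigr)^m .
\]
\end{proposition}

An unbiased taper must equal one on the band, but it is free elsewhere. Extending it by zero gives an operator of norm about $2^d\theta$. The second ingredient shows that a better extension gains the whole factor $2^d$.

\begin{proposition}\label{prop:taper}
The high-pass taper satisfies $h(z)=1$ for $\|z\|\le\delta$, and
\[
\|\widetilde h\|_{L^\infty}\le8\theta,\qquad (2\pi)^{-d}\|\widetilde h\|_{L^1}\le 8d^d .
\]
\end{proposition}

No kernel equal to one on the band can have operator norm below $\theta$, as one sees by testing against the indicator of a ball of radius $\delta/2$.

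It may seem surprising that $h$ is constant on a ball although $\widetilde h$ vanishes for $\|\xi\|<d/R$. The explanation is analyticity. The Fourier transform of a compactly supported function is entire, so its value at the origin can be recovered from its values at high frequencies. A contour integral shows that this recovery is stable. Since $\widetilde h$ vanishes near the origin, $h$ must take negative values outside the band.

\begin{remark}\label{rem:tails}
Suppose that Assumption \ref{ass:main} (ii) is weakened to $\sup_x\int_{\{\|x-y\|>\delta\}}|k(x,y)|\,dy\le\eta$. Since $|h|\le8d^d$, the Schur test bounds the bias by $(1+8d^d)\eta$, and the variance bound is unchanged. The result thus tolerates only very small tails.
\end{remark}

\subsection{Lower bound}
Let $\F(\delta)$ be the class of covariance operators that satisfy Assumption \ref{ass:main} (i) and (ii).

\begin{theorem}\label{thm:minimax}
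For all $d\ge1$, $N\ge1$ and $\delta\le1/4$,
\[
\inf_{\hC}\sup_{\CC\in\F(\delta)}\E\|\hC-\CC\|\asymp\theta\,\min\biggl\{1,\sqrt{\frac LN}\biggr\},
\]
where the infimum is over all estimators.
\end{theorem}

The lower bound uses the following family, constructed in Appendix \ref{app:lower}. As in \cite{acsw}, it embeds a matrix problem through piecewise constant kernels.

\begin{proposition}\label{prop:family}
Let $\delta\le1/4$ and let $n\ge1$ be an integer. There is a finite set $\F_n\subseteq\F(\delta)$ whose members satisfy $1/2\le\Tr(\CC)\le1$ and $\|\CC\|=\theta/(2n)$, and for which
\[
\inf_{\hC}\max_{\CC\in\F_n}\E\|\hC-\CC\|\gtrsim\frac\theta n\min\biggl\{1,\sqrt{\frac{n+L}N}\biggr\}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
For the lower bound, take $n=1$ in Proposition \ref{prop:family}. For the upper bound, apply Theorem \ref{thm:upper}, using $\hC_h$ if $N\ge L$ and the zero estimator otherwise.
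\end{proof}

\subsection{Range, effective dimension, and relative error}
To compare with \cite{acsw}, consider the scale-invariant class
\[
\mathcal G(\delta,r):=\Bigl\{\CC\ne0:\ \sup_{x\in D}k(x,x)\le2\,\Tr(\CC),\ \ r(\CC)\le r,\ \ k(x,y)=0\text{ if }\|x-y\|>\delta\Bigr\}.
\]
Set $W:=r\theta$, the number of correlation cells in a ball of radius $\delta/2$. In the parametrization $\delta=m\,r^{-1/d}$ of \cite{acsw}, we have $W=\omega_d(m/2)^d$.

\begin{corollary}\label{cor:relative}
Let $\delta\le1/4$ and $W\ge2$. For all $d\ge1$ and $N\ge1$,
\[
\min\biggl\{1,\sqrt{\frac{W+L}N}\biggr\}\lesssim\inf_{\hC}\sup_{\CC\in\mathcal G(\delta,r)}\frac{\E\|\hC-\CC\|}{\|\CC\|}\lesssim\min\biggl\{1,W\sqrt{\frac LN}\biggr\}.
\]
\end{corollary}

\begin{proof}
Members of $\mathcal G(\delta,r)$ satisfy $\sup_xk(x,x)\le2r\|\CC\|$. The upper bound follows by applying Theorem \ref{thm:upper} to the rescaled process when $N\ge L$, and from the zero estimator, whose relative error is one. For the lower bound, take $n=\lfloor W/2\rfloor$ in Proposition \ref{prop:family}. Then $r(\CC)\le2n/\theta\le r$ on $\F_n$, so $\F_n\subseteq\mathcal G(\delta,r)$.
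\end{proof}

For a small constant relative error, the sample complexity therefore lies between constant multiples of $W+L$ and $W^2L$. It is polynomial in $d$ if and only if $W$ and $L$ are. The volume rule would instead predict at least $2^dW$ samples.

\section{Exponential lower bounds}\label{sec:exponential}

\subsection{Tapers with values in the unit interval}
A single stationary covariance defeats all conventional tapers. It is the spherical model
\begin{equation}\label{eq:spherical}
k_\circ(x,y):=\theta^{-1}\,\Vol\bigl(B(x,\delta/2)\cap B(y,\delta/2)\bigr).
\end{equation}
Its operator $\CC_\circ$ belongs to $\F(\delta)$ and has unit trace. For $\delta\le1/(8d)$, it satisfies $3\theta/4\le\|\CC_\circ\|\le\theta$.

\begin{theorem}\label{thm:tapers}
Let $\delta\le1/(8d)$, and suppose that the data have covariance $\CC_\circ$. For every deterministic measurable $f:D\times D\to[0,1]$ and every $N\ge1$,
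\[
\frac{\E\|f\circ\hC-\CC_\circ\|}{\|\CC_\circ\|}\gtrsim\min\biggl\{1,\frac{(6/5)^{d/4}}{\sqrt N}\biggr\}.
\]
\end{theorem}

The taper may depend on $N$ and on $\CC_\circ$, and it need not be translation invariant. The theorem covers \eqref{eq:producttaper}, hard banding and the Gaspari--Cohn function, each at every radius. For $\delta=1/(8d)$, these estimators need at least of order $(6/5)^{d/2}$ samples to reach a small constant relative error. By Theorem \ref{thm:upper}, of order $d\log(2d)$ samples suffice for $\hC_h$.

The same method answers the question about \eqref{eq:acsw} as it was posed.

\begin{proposition}\label{prop:prefactor}
Let $1/\lambda$ be an integer, and partition $D$ into cubes of side $\lambda$. Let $k(x,y)=1$ if $x$ and $y$ lie in the same cube, and $k(x,y)=0$ otherwise. If $4\lambda\le\kappa\le1/(8d)$, then for all $N\ge1$,
\[
\frac{\E\|\hC_\kappa-\E\hC_\kappa\|}{\|\CC\|}\gtrsim2^{d/2}\sqrt{\frac{\kappa^d\,r(\CC)}N}.
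\]
\end{proposition}

Here $\sup_xk(x,x)=\Tr(\CC)$. With $\kappa=1/(8d)$, we have $\kappa^dr(\CC)\ge4^d\gtrsim\log(\kappa^{-d})$. Hence the constant in \eqref{eq:acsw} must satisfy $c(d)\gtrsim2^{d/2}$. Both results are proved in Appendix \ref{app:tapers}.

\subsection{Bands in the maximum norm}
One might expect Theorem \ref{thm:minimax} to hold for every norm on $\R^d$, with $\theta$ the volume of the corresponding ball of radius $\delta/2$. It does not. Let $\F_\infty(\delta)$ be defined like $\F(\delta)$, with $\|x-y\|_\infty$ in place of $\|x-y\|$. The ball of radius $\delta/2$ now has volume $\delta^d$.

\begin{theorem}\label{thm:cube}
Let $\delta\le1/(2d)$. The largest operator norm of a member of $\F_\infty(\delta)$ is $\delta^d$. Nevertheless, for all $N\ge4^d$,
\[
\inf_{\hC}\sup_{\CC\in\F_\infty(\delta)}\E\|\hC-\CC\|\ge\frac1{128}\Bigl(\frac{21}{20}\Bigr)^{d/2}\frac{\delta^d}{\sqrt N}.
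\]
\end{theorem}

Taking $\delta=1/(2d)$ shows that no bound of the form $\mathrm{poly}(d)\,\delta^d\sqrt{\log(\delta^{-d})/N}$ can hold over this class. The proof, in Appendix \ref{app:cube}, starts from a one-dimensional construction. There, a cross-covariance of range $\delta$ between two variables of unit variance has a row integral larger than any autocovariance of the same range can have. Tensor products then amplify the gain.

\section{Conclusions}\label{sec:conclusions}
For covariances of finite Euclidean range, we have found the minimax risk with constants independent of the physical dimension. We have also shown that conventional tapers, and cubical bands, incur exponential losses. Three questions remain open.
\begin{enumerate}
\item The bounds in Corollary \ref{cor:relative} match when $W$ is bounded. The exact dependence on $W$, uniformly in $d$, is not determined here.
\item The high-pass taper relies on the tails being zero or very small. It would be interesting to find the correct substitute for $\theta$ when a fixed fraction of the mass of each row lies outside the band.
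\item The ball and the cube behave differently. We do not know which convex bodies admit a bound like Theorem \ref{thm:minimax}, nor the exact exponential rate for the cube.
\end{enumerate}

\appendix
\section{Proofs of results in Section \ref{sec:main}}

\subsection{Finite-range covariance operators: Upper bound}\label{app:upper}

\begin{proof}[Proof of Proposition \ref{prop:moment}]
Let $X=H\circ\hC-H\circ\CC$, and use the convention $x_{m+1}=x_1$. Then
\[
\Tr X^m=N^{-m}\sum_{n_1,\dots,n_m}\int_{D^m}\prod_{i=1}^mH(x_i,x_{i+1})\bigl(u_{n_i}(x_i)u_{n_i}(x_{i+1})-k(x_i,x_{i+1})\bigr)\,dx .
\]
Since $H$ and $k$ are bounded, we may take expectations under the integral.

\textbf{Wick expansion:} The expectation of a product of $m$ centered products of two jointly Gaussian variables is a sum over the pairings $\pi$ of the $2m$ variables in which no two variables from the same factor are paired. Each pairing contributes the product of the covariances of its pairs \cite[Chapter 3]{janson}.

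A pair of variables from factors $i$ and $j$ forces $n_i=n_j$. Let $c(\pi)$ be the number of connected components into which $\pi$ groups the factors. For a pair $e\in\pi$, let $s(e)\le t(e)$ be the indices of the points among $x_1,\dots,x_m$ at which its two variables are evaluated. Then
\[
\E\,\Tr X^m=N^{-m}\sum_\pi N^{c(\pi)}T_\pi,\qquad
T_\pi:=\int_{D^m}\prod_{i=1}^mH(x_i,x_{i+1})\prod_{e\in\pi}k(x_{s(e)},x_{t(e)})\,dx .
\]
If $H\equiv1$ and $k\equiv1$, then every $T_\pi$ equals one and $\Tr X^m=(\chi^2_N/N-1)^m$. Hence
\[
N^{-m}\sum_\pi N^{c(\pi)}=\E(\chi_N^2/N-1)^m .
\]
It remains to show that $|T_\pi|\le\|H\|_{S_1}\|H\|^{m-1}$.

\textbf{Bounding one pairing:} For $0\le i\le m$, let $\mathcal K_i$ be the tensor product of one copy of $\ell^2$ for each $e\in\pi$ with $s(e)\le i<t(e)$. In particular, $\mathcal K_0=\mathcal K_m=\R$. For $x\in D$, define $A_i(x):\mathcal K_{i-1}\to\mathcal K_i$ by the following operations:
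\begin{itemize}
\item for each $e$ with $s(e)<t(e)=i$, take the inner product with $\varphi(x)$ in the tensor factor $e$;
\item for each $e$ with $i=s(e)<t(e)$, insert $\varphi(x)$ as the tensor factor $e$;
\item for each $e$ with $s(e)=t(e)=i$, multiply by $\|\varphi(x)\|^2$.
\end{itemize}
Each operation is a contraction because $\|\varphi(x)\|\le1$. By construction,
\[
A_m(x_m)\cdots A_1(x_1)=\prod_{e\in\pi}k(x_{s(e)},x_{t(e)}).
\]
Pointwise application of $A_i(x)$ defines a contraction $\mathcal A_i:L^2(D;\mathcal K_{i-1})\to L^2(D;\mathcal K_i)$. The operator
\[
P:=\mathcal A_m(H\otimes I)\mathcal A_{m-1}\cdots\mathcal A_2(H\otimes I)\mathcal A_1
\]
acts on $L^2(D)$ and satisfies $\|P\|\le\|H\|^{m-1}$. Its kernel is
\[
P(x_m,x_1)=\int\prod_{i=1}^{m-1}H(x_i,x_{i+1})\prod_{e\in\pi}k(x_{s(e)},x_{t(e)})\,dx_2\cdots dx_{m-1}.
\]
Therefore $|T_\pi|=|\Tr(HP)|\le\|H\|_{S_1}\|H\|^{m-1}$.
\end{proof}

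The next lemma is the source of the gain of $2^d$.

\begin{lemma}\label{lem:residue}
For every smooth $f:\R^d\to\R$ supported in the closed unit ball,
\begin{equation}\label{eq:reproducing}
\int_{\R^d}f(x)\,dx=\frac1{(2\pi)^d}\int_{\R^d}\widetilde f(\xi)M(\xi)\,d\xi .
\end{equation}
Moreover, $a_d\le2e^{1/(3d)}\,2^{-d}\omega_d$.
\end{lemma}

\begin{proof}
For complex $z$, let $F(z)$ be the average of $\widetilde f(z\sigma)$ over $\sigma$ in the unit sphere. Then $F$ is even and entire, and $F(0)=\int f$. By the Paley--Wiener theorem,
\[
|F(z)|\le c_f(1+|z|)^{-d-1}e^{|\mathrm{Im}\,z|}.
\]
On $\Omega:=\mathbb C\setminus\{t\in\R:|t|\ge d\}$, let $w(z):=\sqrt{d^2-z^2}$ be the principal branch, and define
\[
\Psi(z):=z^{-1}F(z)\,\bigl(d+w(z)\bigr)^d\,e^{-w(z)} .
\]
The function $\Psi$ is odd. Its only singularity in $\Omega$ is at the origin, where the residue is $(2d/e)^dF(0)$.

Since $|d^2-z^2|+d^2\ge|z|^2$, we have
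\[
(\mathrm{Re}\,w)^2=\tfrac12\bigl(|d^2-z^2|+d^2-\mathrm{Re}\,z^2\bigr)\ge\tfrac12\bigl(|z|^2-\mathrm{Re}\,z^2\bigr)=(\mathrm{Im}\,z)^2 .
\]
As $\mathrm{Re}\,w\ge0$ and $|w|\le d+|z|$, it follows that $\Psi(z)=O(|z|^{-2})$ at infinity.

For $t>d$, the boundary values are $w(t\pm i0)=\mp i\sqrt{t^2-d^2}$. Thus $d+w(t\pm i0)=te^{\mp i\arccos(d/t)}$, and
\[
\Psi(t\pm i0)=F(t)\,t^{d-1}e^{\pm i\Phi(t)} .
\]
Apply the residue theorem on $\Omega\cap\{|z|<T\}$ and let $T\to\infty$. The circular arcs contribute nothing in the limit. The two slits contribute equally because $\Psi$ is odd. We obtain
\[
2\pi i\,(2d/e)^dF(0)=4i\int_d^\infty F(t)\sin\Phi(t)\,t^{d-1}dt .
\]
The unit sphere has area $d\omega_d$, so this is \eqref{eq:reproducing} in polar coordinates.

Finally, $\omega_d=\pi^{d/2}/\Gamma(d/2+1)$, and Stirling's inequality gives $\Gamma(d/2+1)^2\le\pi d\,(d/2e)^de^{1/(3d)}$. Hence
\[
\frac{a_d}{2^{-d}\omega_d}=\frac2{\pi d}\Bigl(\frac{2e}d\Bigr)^d\,\Gamma(d/2+1)^2\le2e^{1/(3d)} .\qedhere
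\]
\end{proof}

\begin{remark}
Lemma \ref{lem:residue} bounds the normalized $L^1$ Nikolskii constant of the ball by $2e^{1/(3d)}2^{-d}$. The estimates in \cite{dgt} place it between $2^{-d}$ and $(2/e)^{d/2+o(d)}$. The factor multiplying $F$ in $\Psi$ is modeled on the classical majorants for Chebyshev-type problems on two half-lines. We use the lemma as a tool and make no priority claim for this inequality.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:taper}]
By scaling, Lemma \ref{lem:residue} gives
\[
\int f=(2\pi)^{-d}\int\widetilde f(\xi)R^dM(R\xi)\,d\xi
\]
for smooth $f$ supported in $B(0,R)$. By mollification and dominated convergence, the identity extends to continuous $f$ with compact support in the open ball and with $\widetilde f\in L^1$.

For $\|z\|<\delta$, apply it to $f=(b*b)(\cdot+z)$. This function has integral one, is supported within distance $\|z\|+\delta/d<R$ of the origin, and has Fourier transform $\widetilde b(\xi)^2e^{i\xi\cdot z}$. We get $h(z)=1$, and continuity of $h$ covers the case $\|z\|=\delta$.

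Next, $|\widetilde b|\le1$, and so
\[
\|\widetilde h\|_{L^\infty}\le R^da_d\le(1+1/d)^d\cdot2e^{1/3}\theta\le8\theta .
\]
By Plancherel's theorem, $(2\pi)^{-d}\int\widetilde b^{\,2}=\int b^2=d^d/\theta$. Together with $R^da_d\le8\theta$, this gives the $L^1$ bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $H(x,y)=h(x-y)$ on $D\times D$. The operator $H$ is the compression to $L^2(D)$ of a Fourier multiplier, so $\|H\|\le8\theta$. It is also the integral, against $(2\pi)^{-d}\widetilde h(\xi)\,d\xi$, of the rank-one projections onto the unit vectors $e^{i\xi\cdot x}\in L^2(D)$. Hence $\|H\|_{S_1}\le8d^d$.

\textbf{Bias:} Since $h=1$ on the band, $H\circ\CC=\CC$ and the estimator is unbiased. In addition, for $\psi\in L^2(D)$,
\[
\langle\psi,\CC\psi\rangle=\sum_a\langle\varphi_a\psi,H\varphi_a\psi\rangle\le\|H\|\,\|\psi\|^2 .
\]
This proves $\|\CC\|\le8\theta$.

\textbf{Variance:} Bernstein's inequality gives $(\E|\chi_N^2/N-1|^m)^{1/m}\lesssim\sqrt{m/N}+m/N$. By Proposition \ref{prop:moment}, for even $m$,
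\[
\E\|\hC_h-\CC\|\lesssim\theta\Bigl(\frac{d^d}\theta\Bigr)^{1/m}\biggl(\sqrt{\frac mN}+\frac mN\biggr).
\]
By \eqref{eq:L}, $\log(d^d/\theta)\le3L$. Choosing $m\in[3L,3L+2]$ completes the proof.
\end{proof}

\subsection{Finite-range covariance operators: Lower bound}\label{app:lower}
We use Fano's inequality in the following form \cite[Theorem 2.5]{tsybakov}. Let $P_0,\dots,P_J$, with $J\ge2$, have parameters at pairwise distance at least $s$. If $D_{\mathrm{KL}}(P_j\|P_0)\le(\log J)/32$ for all $j$, then the minimax risk over these parameters is $\gtrsim s$.

\begin{proof}[Proof of Proposition \ref{prop:family}]
\textbf{Packings:} Let $K$ be the largest number of disjoint open balls of radius $\delta/2$ contained in $D$. A grid gives $K\ge4^d$. A maximal $\delta$-separated subset of $[\delta/2,1-\delta/2]^d$ gives $K\ge(3/4)^d/(2^d\theta)$. Multiplying these bounds yields $\log K\ge L/2$.

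Let $\mathcal V$ be a maximal set of unit vectors in $\R^n$ whose pairwise inner products are at most $1/2$ in absolute value. A cap $\{\langle v,\cdot\rangle>1/2\}$ has normalized measure at most $e^{-n/8}$, so $|\mathcal V|\ge e^{n/8}/2$. Since $K\ge4$, the number $J:=K|\mathcal V|$ satisfies $\log J\ge L/4+n/8$.

\textbf{The family:} In each of the $K$ balls, choose $n$ disjoint sets of measure $\mu:=\theta/(2n)$, which we call cells. Let $u$ be constant on each cell. Let the vector of cell values have covariance $I$, or
\[
\Sigma_{j,v}:=I-\tau\,v_jv_j^\top,\qquad\tau:=\tfrac14\min\Bigl\{1,\sqrt{(\log J)/N}\Bigr\}.
\]
Here $v_j\in\R^{Kn}$ is the vector $v\in\mathcal V$ placed on the cells of the $j$th ball.

The complement of the cells has measure at least $1/2$. On it, let $u$ be an independent process with the kernel \eqref{eq:spherical}, with the radius reduced so that the balls have volume $\mu$. This part has unit variance and norm at most $\mu$, and its law is the same for all members of the family.

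Each resulting operator lies in $\F(\delta)$ and has trace in $[1/2,1]$. Its norm is $\mu$, because each of the cell covariance matrices has norm one.

\textbf{The risk:} Two distinct members are at distance at least $\mu\tau\sqrt3/2$ in operator norm. The divergence from $\Sigma_{j,v}$ to $I$, for $N$ observations, is
\[
\frac N2\bigl(-\tau-\log(1-\tau)\bigr)\le\frac{N\tau^2}2\le\frac{\log J}{32}.
\]
Fano's inequality shows that the minimax risk is $\gtrsim\mu\tau$, as claimed.
\end{proof}

\section{Proofs of results in Section \ref{sec:exponential}}

\subsection{Tapers with values in the unit interval}\label{app:tapers}

\begin{lemma}\label{lem:rowvariance}
Suppose that $k(x,x)=1$ on $D$. Let $f$ be deterministic, bounded and measurable, and put $v(x):=\int_Df(x,y)u(y)\,dy$. Then
\[
\E\|f\circ\hC-f\circ\CC\|\gtrsim N^{-1/2}\int_D\sqrt{\Var\,v(x)}\,dx .
\]
\end{lemma}

\begin{proof}
Let $Y(x)$ be the result of applying $f\circ\hC-f\circ\CC$ to the constant function $1$. The operator norm is at least $\|Y\|_{L^2(D)}\ge\int_D|Y(x)|\,dx$. The variable $Y(x)$ is a centered average of $N$ independent copies of $u(x)v(x)$, and
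\[
\Var\bigl(u(x)v(x)\bigr)=\Var\,v(x)+\Cov\bigl(u(x),v(x)\bigr)^2 .
\]
For Gaussian polynomials of degree two, the $L^1$ and $L^2$ norms are equivalent up to an absolute constant \cite[Chapter 5]{janson}. Hence $\E|Y(x)|\gtrsim\sqrt{\Var\,v(x)/N}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tapers}]
Write $k_\circ(x,y)=(\phi*\phi)(x-y)$ with $\phi:=\theta^{-1/2}\one_{B(0,\delta/2)}$. Then $\theta^{-1}\phi*\phi$ is the density of $Z:=U+U'$, where $U$ and $U'$ are independent and uniform on $B(0,\delta/2)$.

The set $D':=[\delta,1-\delta]^d$ has measure at least $3/4$, and $\CC_\circ1=\theta$ on $D'$. Together with the Schur test, this gives $3\theta/4\le\|\CC_\circ\|\le\theta$.

Let $\mathcal R:=\E\|f\circ\hC-\CC_\circ\|$. By Jensen's inequality and the triangle inequality,
\begin{equation}\label{eq:biasvar}
\mathcal R\ge\|f\circ\CC_\circ-\CC_\circ\|,\qquad2\mathcal R\ge\E\|f\circ\hC-f\circ\CC_\circ\| .
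\end{equation}
We may assume that $\mathcal R\le\theta/8$, since otherwise there is nothing to prove.

\textbf{Bias:} For $x\in D'$, put $p(x):=\E f(x,x+Z)\in[0,1]$, so that $(f\circ\CC_\circ)1=\theta p$ on $D'$. By \eqref{eq:biasvar}, $\int_{D'}(1-p)\le1/8$. Hence the set $E:=\{x\in D':p(x)\ge1/2\}$ has measure at least $1/2$.

\textbf{Variance:} By Lemma \ref{lem:rowvariance} and \eqref{eq:biasvar}, it suffices to prove that
\begin{equation}\label{eq:goal}
\Var\,v(x)\gtrsim(6/5)^{d/2}\,\theta^2,\qquad x\in E .
\end{equation}
In every dimension, $\Var\,v(x)\ge\Cov(u(x),v(x))^2=\theta^2p(x)^2\ge\theta^2/4$. We may therefore assume that $d$ exceeds an absolute constant.

As $d\to\infty$, we have $\|U\|^2/\delta^2\to1/4$ and $\langle U,U'\rangle/\delta^2\to0$ in probability. Thus, for large $d$, the variable $Z$ lies with probability at least $3/4$ in the shell
\[
A:=\{z:\ 0.48\,\delta^2\le\|z\|^2\le0.52\,\delta^2\}.
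\]
Fix $x\in E$ and let $g(z):=f(x,x+z)\one_A(z)$. Since $f\le1$, we have $\int g\,(\phi*\phi)\ge\theta/4$.

The intersection of two balls of radius $\delta/2$ whose centers are at distance $\|z\|\le\delta$ lies in a ball of radius $\frac12\sqrt{\delta^2-\|z\|^2}$. Hence $\phi*\phi\le0.52^{d/2}$ on $A$, and
\[
\int g\ge\frac\theta4\,0.52^{-d/2}.
\]
For $z\in A$, the event $\langle z,U\rangle\le0$ has probability $1/2$, and on it $\|z+U\|^2\le0.77\,\delta^2$. So $g*\phi$ has mass at least $\frac12\sqrt\theta\int g$ in a ball of volume $3.08^{d/2}\,\theta$.

Since $f$ and $k_\circ$ are nonnegative, $\Var\,v(x)\ge\|g*\phi\|_{L^2}^2$. By the Cauchy--Schwarz inequality on that ball,
\[
\Var\,v(x)\ge\frac{(\int g)^2}{4\cdot3.08^{d/2}}\ge\frac{\theta^2}{64}\,\bigl(0.52^2\cdot3.08\bigr)^{-d/2}\ge\frac{\theta^2}{64}\Bigl(\frac65\Bigr)^{d/2}.
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prefactor}]
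Here $\|\CC\|=\lambda^d$ and $r(\CC)=\lambda^{-d}$. The set $[2\kappa,1-2\kappa]^d$ has measure at least $1/2$, and we fix $x$ in it. We have
\[
\Var\,v(x)=\sum_Q\Bigl(\int_Qf_\kappa(x,y)\,dy\Bigr)^2,
\]
where $Q$ ranges over the cubes of the partition. This sum factors over the coordinates.

In each coordinate, the taper has integral $3\kappa$ and meets at most $4\kappa/\lambda+2$ intervals. By the Cauchy--Schwarz inequality, each factor is at least $9\kappa^2\lambda/(4\kappa+2\lambda)\ge2\kappa\lambda$. Thus $\Var\,v(x)\ge(2\kappa\lambda)^d$, and Lemma \ref{lem:rowvariance} gives the result.
\end{proof}

\subsection{Bands in the maximum norm}\label{app:cube}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
\textbf{The largest norm:} Fix $\delta'>\delta$ and $\psi\in L^2(D)$, and extend $\psi$ and $u$ by zero. Then
\[
\langle\psi,u\rangle=\int_{[0,\delta')^d}\sum_{j\in\Z^d}\psi(t+\delta'j)\,u(t+\delta'j)\,dt .
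\]
For each $t$, the terms of the sum are uncorrelated. The Minkowski and Cauchy--Schwarz inequalities give $\Var\langle\psi,u\rangle\le(\delta')^d\|\psi\|^2$. Hence $\|\CC\|\le\delta^d$. Equality holds for a process that equals one standard normal variable on a cube of side $\delta$ and vanishes elsewhere.

\textbf{A one-dimensional construction:} Let $\beta:=\sqrt{3/28}$, and define two sequences on $\Z$, equal to zero at all unlisted indices:
\[
p_0=\frac2{\sqrt5},\quad p_1=\frac1{\sqrt5};\qquad q_{-1}=q_0=2\beta,\quad q_l=\beta\Bigl(-\frac12\Bigr)^{l-1}\ \ (l\ge1).
\]
Both have unit $\ell^2$ norm, and $\|q\|_{\ell^1}=6\beta<2$. Their convolution $(2q_j+q_{j-1})/\sqrt5$ vanishes for $|j|\ge2$. At $j=-1,0,1$ it equals $\beta/\sqrt5$ times $4$, $6$ and $4$, respectively. The sum of these three values is $14\beta/\sqrt5=\sqrt{21/5}$, which is larger than $2$.

\textbf{Tensorization:} Let $(g_l)_{l\in\Z^d}$ be independent standard normal variables. Set $n:=\lfloor2/\delta\rfloor\ge4d$ and $\mathcal I:=\{1,\dots,n\}^d$. For $i,j\in\mathcal I$, define
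\[
y_j:=\sum_lp^{\otimes d}_{j-l}\,g_l,\qquad z_i:=\sum_lq^{\otimes d}_{l-i}\,g_l,\qquad S:=\Cov(y),\qquad F:=\Cov(z,y).
\]
The matrix $S$ is positive definite with unit diagonal. The entries of both $S$ and $F$ vanish when $\|i-j\|_\infty>1$. For $i$ in the interior set $\mathcal I^\circ:=\{2,\dots,n-1\}^d$, which has at least $n^d/2$ elements,
\[
\sum_jF_{ij}=\gamma:=(21/5)^{d/2}.
\]
Let $G:=FS^{-1/2}$. The coordinates of $S^{-1/2}y$ are orthonormal, so Bessel's inequality gives $GG^\top\preceq\Cov(z)$. Consequently, every row of $G$ has norm at most one, and $\|G\|\le\|q\|_{\ell^1}^d\le2^d$.

\textbf{The family:} Let $\tau:=1/(8\sqrt N)$. For $\varepsilon\in\{-1,1\}^{\mathcal I}$, let $D_\varepsilon:=\mathrm{diag}(\varepsilon)$ and
\[
\Sigma_\varepsilon:=\begin{pmatrix}S&\tau F^\top D_\varepsilon\\ \tau D_\varepsilon F&I\end{pmatrix}.
\]
Conjugating by $\mathrm{diag}(S^{-1/2},I)$ replaces $S$ by $I$ and $F$ by $G$. Since $N\ge4^d$, we have $\tau\|G\|\le1/8$. The conjugated matrix thus has spectrum in $[7/8,9/8]$, and $\Sigma_\varepsilon$ is positive definite.

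Place a grid of cubes of side $\delta/2$, indexed by $\mathcal I$, inside $D$. Split cube $i$ into two halves $Q_i$ and $Q_i'$, each of measure $\mu:=(\delta/2)^d/2$. Draw a vector from $\mathcal N(0,\Sigma_\varepsilon)$. Let $u$ take the values of its first block on the sets $Q_i$, the values of its second block on the sets $Q_i'$, and the value zero elsewhere. The covariance operator $\CC_\varepsilon$ of this process belongs to $\F_\infty(\delta)$.

\textbf{Neighboring hypotheses:} Suppose that $\varepsilon$ and $\varepsilon'$ differ in one coordinate. The conjugated matrices then differ by a matrix of operator norm at most $2\tau$ and squared Frobenius norm at most $8\tau^2$. Hence the eigenvalues $\lambda_l$ of $\Sigma_{\varepsilon'}^{-1}\Sigma_\varepsilon-I$ satisfy $|\lambda_l|\le1/2$ and $\sum_l\lambda_l^2\le11\tau^2$. The divergence between the laws of the two samples is
\[
\frac N2\sum_l\bigl(\lambda_l-\log(1+\lambda_l)\bigr)\le\frac{11N\tau^2}2<\frac12 .
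\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $\varepsilon$, any guess of a given sign $\varepsilon_i$ is therefore wrong with probability at least $1/4$.

\textbf{Assouad's argument:} Let $\psi$ be the indicator of $\bigcup_jQ_j$, so that $\|\psi\|^2=\mu n^d$. For $i\in\mathcal I^\circ$, the function $\CC_\varepsilon\psi$ equals $\varepsilon_i\tau\mu\gamma$ on $Q_i'$.

Given an estimator $\hC$, guess $\varepsilon_i$ by the sign of $\int_{Q_i'}\hC\psi$. Let $T$ be the number of wrong guesses in $\mathcal I^\circ$, so that $\E T\ge n^d/8$. Each wrong guess contributes at least $\mu(\tau\mu\gamma)^2$ to $\|(\hC-\CC_\varepsilon)\psi\|^2$. Therefore
\[
\|\hC-\CC_\varepsilon\|\ge\tau\mu\gamma\sqrt{T/n^d}\ge\tau\mu\gamma\,T/n^d .
\]
Taking expectations over the prior and the data, the risk is at least
\[
\frac{\tau\mu\gamma}8=\frac1{128}\Bigl(\frac{21}{20}\Bigr)^{d/2}\frac{\delta^d}{\sqrt N}.\qedhere
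\]
\end{proof}

\end{document}
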